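\documentclass[aps,prd,preprint,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Broadening of Zero Modes in a Quenched Instanton Liquid with Gaussian Overlaps:\\
A Derivation of Wilson Random Matrix Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Dirac operator of a quenched instanton liquid on a four-dimensional lattice torus of volume $V$. The positions are independent and uniform, and the overlaps are independent complex Gaussians that decay like the inverse cube of the distance. The density and the topological charge $\nu$ are fixed but arbitrary. Chiral symmetry is broken by independent centred on-site terms of strength $\alpha$, whose law is a Lipschitz image of a Gaussian. We prove that for $\alpha\sqrt V\to0$ the zero modes broaden, on the scale $\alpha/\sqrt V$, into a $\nu\times\nu$ Gaussian unitary ensemble with a common Gaussian shift. When $\alpha\sqrt V$ has a finite limit, the whole microscopic spectrum converges to that of Wilson random matrix theory with Gaussian mass terms. At $\alpha=0$ this gives the statistics of the chiral Gaussian unitary ensemble. No Haar average is assumed, and neither the density nor the range of the overlaps has to be large. The results also hold for a class of exponentially decaying overlaps in five or more dimensions.
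\end{abstract}

\maketitle

\section{Introduction}

When chiral symmetry is spontaneously broken, the lowest eigenvalues of the Dirac operator are expected to follow chiral random matrix theory (RMT)~\cite{SV,VZ}. Topology enters through $\nu$ exact zero modes. A perturbation that violates chiral symmetry, such as the Wilson term of lattice QCD, moves these modes away from the origin. Simulations found that the lowest Wilson eigenvalues fluctuate on a scale proportional to $V^{-1/2}$, with $V$ the volume~\cite{DelDebbio}. Wilson RMT~\cite{DSV,ADSV} accounts for this. It predicts that the former zero modes form a $\nu\times\nu$ Gaussian unitary ensemble (GUE) at weak coupling, and it describes how they merge with the other levels as the coupling grows.

Kieburg, Mielke and Splittorff~\cite{KMS} traced the finite GUE to a central limit theorem for matrices, see also~\cite{Meckes}. They considered
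\begin{equation}\label{K}
K=A+\alpha S
\end{equation}
under two main assumptions. The zero modes of $A$ are Haar distributed in the eigenbasis of $S$, and $\alpha$ is small enough for first order perturbation theory. They asked what remains if the Haar average is relaxed. The question matters because this average presupposes that the zero modes are extended. For a disordered operator in finite dimension, that is the difficult point.

Here we remove both assumptions for a version of the model that motivated chiral RMT, the instanton liquid~\cite{DP,SS}. Instantons and anti-instantons are placed independently on a lattice. They are coupled by independent complex Gaussian overlaps, which in four dimensions have the physical decay $r^{-3}$. There is no fermion determinant, and $S$ consists of independent on-site terms. For every fixed density we prove that the low modes are extended, that the zero modes broaden into a shifted GUE when $\alpha\sqrt V\to0$, and that Wilson RMT gives the entire microscopic spectrum when $\alpha\sqrt V$ is of order one. The precise statement is Theorem~\ref{main}.

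For instanton liquids, agreement with chiral RMT has been observed numerically~\cite{Verb,OV}, and Gaussian power-law overlaps were proposed as a simplified description in~\cite{GO}. On the rigorous side, Tao and Vu~\cite{TV} proved hard edge universality for matrices with identically distributed entries, which have no spatial structure. For band matrices and the Anderson model in $d\ge3$, delocalisation and bulk universality are proved in~\cite{DYYY,YY} when the band width or the inverse disorder grows like a power of the system size. Reference~\cite{YY} also reviews the recent progress at fixed weak disorder. Our unperturbed operator has no such large or small parameter. We know of no earlier proof that Wilson RMT arises from a spatially extended operator in the infinite volume limit.

Several tools are borrowed. The formula for the law of a zero mode is the linear case of the Kac--Rice computation that expresses the density of roots of a random polynomial system through a moment map~\cite{EK,MR}. A related eigenvector density for two coupled Ginibre blocks appears in~\cite{DF}. The formula leads to Sinkhorn's scaling equation~\cite{Sinkhorn}. We analyse this equation with Nash's inequality~\cite{Nash}, with concentration estimates of the kind used in stochastic homogenisation~\cite{GlO}, and with a convexity argument for uniqueness in the spirit of~\cite{FS}. The sampling of columns of the inverse is due to~\cite{TV}, and resolvent flows are used in~\cite{vSW,YY}. Two further estimates make these tools sufficient. The linearised scaling equation is elliptic in \emph{every} configuration (Lemma~\ref{ell}), and the resolvent flow is stable at the scale of the level spacing, uniformly in the volume (Lemma~\ref{flow}).

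In Section~\ref{Sec:scales} we define the model and estimate its scales. Section~\ref{Sec:prep} lists the conditions, states the theorem and analyses the low modes of $A$. In Section~\ref{Sec:limits} we derive the random matrix limits. Consequences are discussed in Section~\ref{Sec:app}, and Section~\ref{Sec:concl} concludes.

\section{Estimates of Scales}\label{Sec:scales}

Let $\Lambda=(\mathbb Z/L\mathbb Z)^d$ with $d\ge2$, and let $V=L^d$. Fix a density $\varrho>0$, a charge $\nu\ge0$, and an even, strictly positive function $w$ on $\mathbb Z^d$ with $\sum_xw(x)=1$. On $\Lambda$ the same letter denotes the periodisation $\sum_{k\in\mathbb Z^d}w(x+Lk)$.

The number $N$ of instantons is Poisson distributed with mean $\varrho V$, and there are $M=N-\nu$ anti-instantons. Their positions $z_1,\dots,z_N$ and $x_1,\dots,x_M$ are independent and uniform in $\Lambda$. With independent standard complex Gaussians $T_{ri}$ we set
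\begin{equation}\label{model}
D_{ri}=\sqrt{w(x_r-z_i)}\,T_{ri},\qquad
A=\begin{pmatrix}0&D^\dagger\\ D&0\end{pmatrix},\qquad
S=\diag(s_1,\dots,s_{N+M}).
\end{equation}
The $T_{ri}$ model the relative colour orientations. The $s_i$ are real, independent, identically distributed and independent of $D$. Almost surely $D$ has full rank, so $A$ has exactly $\nu$ zero modes. The definition on the exponentially unlikely event $N\le\nu$ is immaterial.

The rest of this section is heuristic and is not used in the proofs. To first order, a normalised zero mode $\psi$ is shifted by $\alpha\sum_is_i|\psi_i|^2$. If $\psi$ is extended, this is of order $\alpha/\sqrt V$. The first excited level should be of order $1/V$. The effective coupling is therefore $\alpha\sqrt V$.

Whether $\psi$ is extended depends on the fluctuations of the local charge. Write its smeared intensity as $e^{-v}$. We will see that $v$ solves a nonlinear Poisson equation with a white noise source. Linearising it gives
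\begin{equation}\label{heur}
\operatorname{Var}v_x\approx\frac2\varrho\int\frac{d^dk}{(2\pi)^d}\,\frac{\hat w(k)^2}{(1-\hat w(k)^2)^2}.
\end{equation}
For short-range overlaps $1-\hat w\sim k^2$, and the integral diverges logarithmically in four dimensions. Instanton overlaps, however, have $w\sim|x|^{-6}$. Then $1-\hat w\sim k^2\log(1/|k|)$, which is just enough for convergence.

\section{Preparations}\label{Sec:prep}

\subsection{Conditions on the Operators}

We impose three conditions:
\begin{align}
&w*w\le C_0\,w\quad\text{on }\mathbb Z^d,\label{C1}\\
&1-\hat w(k)\ge\omega(|k|)\quad\text{on }[-\pi,\pi]^d\setminus\{0\},\qquad
\int_0^1\frac{r^{d-1}\,dr}{\omega(r)^2}<\infty,\label{C2}\\
&s_i=\phi(b_i),\qquad \E s_i=0,\qquad \E s_i^2=1.\label{C3}
\end{align}
Here $\omega$ is some positive nondecreasing function on $(0,\infty)$, the function $\phi$ is Lipschitz, and the $b_i$ are standard real Gaussians. Condition~\eqref{C1} passes to the periodisation. Condition~\eqref{C3} covers Gaussian and uniform variables.

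The main example is
\begin{equation}\label{inst}
d=4,\qquad w(x)\asymp(1+|x|)^{-6}.
\end{equation}
It satisfies \eqref{C1} because one of $|y|$ and $|x-y|$ is at least $|x|/2$. It satisfies \eqref{C2} because, for small $k$,
\[
1-\hat w(k)\ge c\sum_{|x|\le1/|k|}(k\cdot x)^2w(x)\ge c'|k|^2\log(1/|k|).
\]
For $d\ge5$ condition \eqref{C2} always holds, and $w(x)\asymp e^{-\mu|x|}(1+|x|)^{-d-1}$ satisfies \eqref{C1} for every $\mu\ge0$.

The Wilson random matrix with which we compare is
\begin{equation}\label{Wilson}
W_n(a)=\begin{pmatrix}a(H_++h_+)&2\sqrt n\,X^\dagger\\ 2\sqrt n\,X&a(H_-+h_-)\end{pmatrix}.
\end{equation}
The matrix $X$ is $n\times(n+\nu)$ with standard complex Gaussian entries. The $H_\pm$ are GUE matrices with weight $e^{-\Tr H^2/2}$, and the $h_\pm$ are standard real Gaussians multiplying the identity. All are independent. By convergence of spectra we mean convergence in distribution of the eigenvalue counting measures, in the vague topology.

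\begin{theorem}\label{main}
Consider the model \eqref{K}, \eqref{model} with fixed $\varrho>0$ and $\nu\ge0$, under the conditions \eqref{C1}--\eqref{C3}. There are constants $\Sigma,\kappa\in(0,\infty)$, depending only on $w$ and $\varrho$, such that the following holds as $L\to\infty$.

(a) For each $C_*<\infty$, the supremum of $\big|V\sum_i|u_i|^4-\kappa\big|$ over unit vectors $u$ with $|Du|\le C_*/V$ tends to zero in probability. The same holds with $D^\dagger$ in place of $D$.

(b) If $\nu\ge1$, $\alpha>0$ and $\alpha\sqrt V\to0$, the spectrum of $\sqrt{2V/\kappa}\,K/\alpha$ converges to that of $H+h$. Here $H$ is a $\nu\times\nu$ GUE matrix and $h$ is an independent standard Gaussian.

(c) If $\alpha\Sigma\sqrt{\kappa V/2}\to a\in[0,\infty)$, the spectrum of $\Sigma VK$ converges. The spectrum of $W_n(a)$ converges to the same limit as $n\to\infty$.
\end{theorem}

The constants are given in \eqref{constants} and \eqref{Sigma}. Below, $|\cdot|$ is the Euclidean norm, and for vectors and matrices we write
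\[
\|f\|_p^p=V^{-1}\sum_i|f_i|^p,\qquad \|G\|_p^p=V^{-2}\sum_{i,j}|G_{ij}|^p.
\]
The vector of diagonal entries of $G$ is $\diag G$. Constants $c,C$ do not depend on $L$. Unless stated otherwise, expectations are restricted to the event $\varrho V/2\le N\le2\varrho V$, whose complement has probability at most $Ce^{-cV}$. On this event $\|\cdot\|_p\le C\|\cdot\|_{p'}$ for $p\le p'$.

\subsection{The Scaling Equation}

For $v\in\mathbb R^\Lambda$ we define probability vectors $P_y$ and their averages,
\[
P_y(x)=\frac{w(x-y)e^{v_x}}{(w*e^v)_y},\qquad P_yg=\sum_xP_y(x)g_x .
\]
Let $q_y\ge0$ be masses with $\sum_yq_y=V$. Since $w>0$, the function $\sum_yq_y\log(w*e^v)_y$ is strictly convex and coercive on the hyperplane $\sum_xv_x=0$. Its minimiser is the unique solution of
\begin{equation}\label{scaling}
\sum_yq_yP_y(x)=1\quad\text{for all }x,\qquad \sum_xv_x=0.
\end{equation}
The Hessian $\cL$ at this solution is given by
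\begin{equation}\label{Hess}
\langle g,\cL g\rangle=\sum_{x,y}q_yP_y(x)(g_x-P_yg)^2 .
\end{equation}
It is a weighted graph Laplacian, and it is invertible on functions of mean zero. In particular $v$ depends smoothly on $q$.

Equation \eqref{scaling} expresses $e^{-v}$ as the convolution of $w$ with a nonnegative function. Since \eqref{C1} implies $w(x)\ge ce^{-C|x|}$, we have the crude bound
\begin{equation}\label{crude}
|v_x|\le\log\frac{\max_\Lambda w}{\min_\Lambda w}\le CL.
\end{equation}

\begin{lemma}\label{ell}
The following bounds hold with constants independent of the masses.

(i) $\sum_yP_y(x)\le C$ for all $x$.

(ii) $\langle g,\cL g\rangle\ge c\sum_{x,y}w(x-y)(g_x-g_y)^2$.

(iii) If $\sum_xf_x=0$ and $\sum_x|f_x|\le2$, then $|\cL^{-1}f|^2\le\beta(|f|)$. Here $\beta$ is a finite nondecreasing function, independent of $L$, with $\beta(0+)=0$.
\end{lemma}

\begin{proof}
(i) From $(w*e^v)_y\ge w(0)e^{v_y}$ and \eqref{C1} we get
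\[
\sum_yP_z(y)P_y(x)\le\frac{C_0}{w(0)}P_z(x).
\]
Multiply by $q_z$, sum over $z$, and use \eqref{scaling} on both sides.

(ii) At the cost of a factor $2$, restrict the sum to pairs with $v_y\le v_x$. Insert $1=\sum_zq_zP_z(y)$ and use
\[
(g_x-g_y)^2\le2(g_y-P_zg)^2+2(g_x-P_zg)^2.
\]
In the first term we sum over $x$ and obtain at most $2\langle g,\cL g\rangle$. In the second we sum over $y$, using
\[
\sum_{y:\,v_y\le v_x}w(x-y)P_z(y)\le\frac{e^{v_x}(w*w)(x-z)}{(w*e^v)_z}\le C_0P_z(x),
\]
and obtain at most $2C_0\langle g,\cL g\rangle$.

(iii) Put $f_t=e^{-t\cL}f$ and $\sigma=|f_t|$. The semigroup contracts $\ell^1$, so $|\hat f_t|\le2$. At most $Cr^dV$ nonzero momenta have $|k|<r$. Parseval's identity, (ii) and \eqref{C2} give
\[
\sigma^2\le Cr^d+C\langle f_t,\cL f_t\rangle/\omega(r).
\]
The choice $r=c\sigma^{2/d}$ yields $\dot\sigma\le-c'\sigma\,\omega(c\sigma^{2/d})$. So the time that $|f_t|$ spends above a level $\sigma$ is at most
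\[
\tau(\sigma)=C\int_\sigma^{|f|}\frac{d\sigma'}{\sigma'\,\omega(c\sigma'^{2/d})}.
\]
By the spectral theorem and Hardy's inequality,
\begin{align*}
|\cL^{-1}f|^2=4\int_0^\infty t|f_t|^2dt
&\le4\int_0^{|f|}\sigma\,\tau(\sigma)^2d\sigma\\
&\le4\int_0^{|f|}\sigma^3\tau'(\sigma)^2d\sigma
=C\int_0^{c|f|^{2/d}}\frac{r^{d-1}dr}{\omega(r)^2}.
\end{align*}
The last expression defines $\beta$.
\end{proof}

\subsection{Random Masses and the Infinite Volume Limit}

Attach to each instanton an independent exponential variable $E_i$ of mean one, and set
\begin{equation}\label{masses}
\gamma^{(p)}_y=\sum_{i:\,z_i=y}E_i^p,\qquad\gamma=\gamma^{(1)},\qquad
\bar\gamma=V^{-1}\sum_y\gamma_y,\qquad q=\gamma/\bar\gamma.
\end{equation}
Because $N$ is Poisson, the variables $\gamma_y^{(p)}$ at different sites are independent and identically distributed. Let $v$ solve \eqref{scaling} with these masses.

\begin{lemma}\label{LLN}
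For every real $k$ we have $\sup_L\E e^{kv_x}<\infty$. There is a stationary field $v^\infty$ on $\mathbb Z^d$, a function of independent variables $(\gamma_y)_{y\in\mathbb Z^d}$ with the above law, that solves $\sum_y\gamma_yP_y(x)=\varrho$ and has the following property. If $F$ is continuous, and grows at most exponentially in its first two arguments and polynomially in the third, then
\begin{equation}\label{lln}
V^{-1}\sum_yF\big(v_y,\log(w*e^v)_y,\gamma_y^{(p)}\big)\longrightarrow
\E F\big(v^\infty_0,\log(w*e^{v^\infty})_0,\gamma_0^{(p)}\big)
\end{equation}
in every $L^k$, $k<\infty$.
\end{lemma}

\begin{proof}
In this proof we drop the restriction on $N$ and use the masses $q=\gamma'/\bar\gamma'$, where $\gamma'_y=\gamma_y+(\varrho/2-\bar\gamma)_+$. This changes $v$ with probability at most $e^{-cV}$. By \eqref{crude} and $d\ge2$, it does not affect the claims.

\emph{Concentration.} The variable $\gamma_y$ has an atom at zero, and on $(0,\infty)$ it has the density
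\[
\varphi(t)=e^{-\varrho-t}\sum_{k\ge1}\frac{\varrho^kt^{k-1}}{k!(k-1)!}.
\]
We have $\varphi\ge ce^{-t}$ and $\varphi'/\varphi\to-1$ at infinity. Hence $ce^{-t}\le\mathbb P(\gamma_y>t)\le C\varphi(t)$. Write $\gamma_y$ as a continuous nondecreasing function $\chi$ of a standard Gaussian. At a point where the Gaussian upper tail equals $\epsilon$, the Gaussian density is at most $C\epsilon\sqrt{1+\log(1/\epsilon)}$. It follows that $\chi'\le C\sqrt{1+\chi}$.

Let $f$ be as in Lemma~\ref{ell}(iii), and put $J=\langle f,v\rangle$ and $g=\cL^{-1}f$. Differentiate the equation $\sum_y\gamma'_yP_y(x)=\bar\gamma'$ and pair it with $g$, which has mean zero. This gives $\partial J/\partial\gamma'_y=-P_yg/\bar\gamma'$. By Jensen's inequality, \eqref{scaling} and Lemma~\ref{ell}(i),
\[
\sum_y(1+\gamma'_y)\Big(\frac{\partial J}{\partial\gamma'_y}\Big)^2
\le\frac{C+\bar\gamma'}{\bar\gamma'^2}\,|g|^2\le C\beta(|f|).
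\]
Where $\bar\gamma<\varrho/2$, passing from $\gamma'$ to $\gamma$ subtracts from this gradient its spatial mean. That only changes the constant. So $J$ is a Lipschitz function of independent Gaussians, with squared constant $C\beta(|f|)$. Its mean vanishes by translation invariance, and Gaussian concentration gives
\begin{equation}\label{subg}
\E e^{k\langle f,v\rangle}\le e^{Ck^2\beta(|f|)}.
\end{equation}
The choice $f=\delta_x-V^{-1}$ proves the first claim.

\emph{Uniqueness of the limit.} Extend all fields periodically to $\mathbb Z^d$. By \eqref{subg} their joint laws are tight. Every limit is stationary, and in it $v$ has all exponential moments. It solves $\sum_y\gamma_yP_y(x)=\varrho$, because the moment bounds make the tails of the sums over $\mathbb Z^d$ uniformly small in $L^1$. Moreover, \eqref{subg} and $\beta(0+)=0$ show that its averages of $v$ over large cubes tend to zero in probability.

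Take two such limits $v,v'$ and couple them independently given $\gamma$. The pair is stationary, so
\[
\E\,\gamma_0\sum_x\big(P_0(x)-P'_0(x)\big)(v_x-v'_x)
=\E\,(v_0-v'_0)\sum_y\gamma_y\big(P_y(0)-P'_y(0)\big)=0 .
\]
The sum on the left equals $\sum_x(P_0(x)-P_0'(x))\log(P_0(x)/P_0'(x))$, whose terms are nonnegative. Thus $P_y=P_y'$ whenever $\gamma_y>0$, and $v-v'$ is constant in space. The averages over cubes force this constant to vanish. So the limit is unique. Applying the argument to two copies of it shows that it is a function $v^\infty$ of $\gamma$.

\emph{Averages.} Approximate the random variable on the right of \eqref{lln}, within $\epsilon$ in $L^1$, by a bounded continuous function of finitely many $\gamma_y$ and $\gamma^{(p)}_y$. By joint convergence and uniform integrability, for large $L$ this function approximates the term $y=0$ on the left within $2\epsilon$. Its translates approximate the other terms equally well, and they obey the law of large numbers. This proves convergence in $L^1$. The moment bounds extend it to $L^k$.
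\end{proof}

\subsection{Distribution of the Zero Modes}

For $\psi\in\mathbb C^N$ define
\[
R_x(\psi)=\sum_iw(x-z_i)|\psi_i|^2,\qquad
p_x(i)=\frac{w(x-z_i)|\psi_i|^2}{R_x(\psi)},\qquad t_i=V^{-1}\sum_xp_x(i).
\]
Let $v$ have mean zero and satisfy $e^{-v}\propto R(\psi)$. Then $p_x(i)=Vt_iP_{z_i}(x)$. Summing over $i$ shows that $v$ solves \eqref{scaling} with $q_y=V\sum_{i:\,z_i=y}t_i$. For a unit vector we have $\sum_xR_x=1$, and therefore
\begin{equation}\label{rep}
VR_x(\psi)=\frac{e^{-v_x}}{Z},\qquad
V|\psi_i|^2=\frac{Vt_i}{Z\,(w*e^v)_{z_i}},\qquad Z=V^{-1}\sum_xe^{-v_x}\ge1 .
\end{equation}
So the intensities are determined by $t$ and the positions.

\begin{lemma}\label{law}
Let $\psi$ be a uniformly distributed unit vector in $\ker D$. For $\nu=1$, given $N$ and the $z_i$, the vector $t$ is uniform on the simplex. It can thus be realised as $Vt_i=E_i/\bar\gamma$. For fixed $\nu\ge2$, the law of $(N,z,t)$ has a density with respect to its law for $\nu=1$, and this density is bounded in $L^2$ uniformly in $L$.
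\end{lemma}

\begin{proof}
Add to $D$ a further $\nu-1$ rows of independent standard complex Gaussians. The kernel of the resulting $(N-1)\times N$ matrix $\widehat D$ is a uniform line in $\ker D$. Normalise $\psi_N=1$, condition on all positions, and let $\widehat D_0$ consist of the first $N-1$ columns. We change variables from the last column to $(\psi_1,\dots,\psi_{N-1})$. The density of the latter is
\[
\prod_r(\pi R^r)^{-1}\;\E\big[\,|\det\widehat D_0|^2\ \big|\ \widehat D\psi=0\,\big],
\]
where $R^r$ is the variance of $(\widehat D\psi)_r$.

The rows remain independent under the conditioning. The covariance of $(\widehat D_{ri}\psi_i)_i$ becomes $R^r\cH^r$, with $\cH^r=\diag p^r-p^r(p^r)^T$. Here $p^r=p_{x_r}$ for an original row, and $p^r(i)=|\psi_i|^2/|\psi|^2$ for an added row. We expand both determinants and integrate out the phases. The variables $u_i=\log|\psi_i|^2$, $i<N$, then have the density
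\begin{equation}\label{mixed}
\sum_{\sigma,\sigma'}\operatorname{sgn}(\sigma\sigma')\prod_{r=1}^{N-1}\cH^r_{\sigma(r)\sigma'(r)},
\end{equation}
where the sum is over pairs of permutations of $1,\dots,N-1$. This is linear in each $\cH^r$. Averaging over the independent $x_r$ therefore replaces $\cH^r$, for each original row, by
\[
\cH=V^{-1}\sum_x\big(\diag p_x-p_xp_x^T\big).
\]
Call the matrix of the added rows $\cH_0$. We restrict both matrices to the indices $i<N$.

For $\nu=1$ the density is $(N-1)!\det\cH$. The vector $(t_i)_{i<N}$ is the gradient of the strictly convex function $V^{-1}\sum_x\log R_x$ of $u$, and $\cH$ is its Hessian. Hence $t$ has the constant density $(N-1)!$ on its range. This range lies in the simplex, whose volume is $1/(N-1)!$. So $t$ is uniform.

For $\nu\ge2$ the density acquires the factor $\binom{N-1}{\nu-1}^{-1}e_{\nu-1}(\cH^{-1}\cH_0)$, where $e_k$ is the $k$th elementary symmetric function of the eigenvalues. By Maclaurin's inequality this factor is at most
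\begin{equation}\label{tilt}
\Big(\frac{\Tr\cH^{-1}\cH_0}{N-1}\Big)^{\nu-1}.
\end{equation}
To bound it, take $f\in\mathbb R^N$ with $f_N=0$ and put $g_x=\sum_ip_x(i)f_i$. Then
\[
V\langle f,\cH f\rangle=\sum_{x,i}p_x(i)(f_i-g_x)^2=\sum_iVt_i(f_i-P_{z_i}g)^2+\langle g,\cL g\rangle .
\]
Lemma~\ref{ell}(iii) gives $(P_{z_i}g-P_{z_j}g)^2\le C\langle g,\cL g\rangle$. By the Cauchy--Schwarz inequality,
\[
(f_i-f_j)^2\le\Big(C+\frac1{Vt_i}+\frac1{Vt_j}\Big)V\langle f,\cH f\rangle .
\]
Now normalise $|\psi|=1$. Since $\langle f,\cH_0f\rangle=\frac12\sum_{i,j}|\psi_i|^2|\psi_j|^2(f_i-f_j)^2$, we obtain with \eqref{rep}
\[
V^{-1}\Tr\cH^{-1}\cH_0\le C+\sum_i\frac{|\psi_i|^2}{Vt_i}\le C+\frac CV\sum_ie^{-v_{z_i}}.
\]
Under the law for $\nu=1$, all moments of the right side are bounded, by Lemma~\ref{LLN} and H\"older's inequality. The same then holds for \eqref{tilt}.
\end{proof}

Define
\begin{equation}\label{constants}
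\cR=\frac{e^{-v_0^\infty}}{\E e^{-v_0^\infty}},\qquad
\kappa_p=\frac{\E\big[\gamma_0^{(p)}(w*e^{v^\infty})_0^{-p}\big]}{(\varrho\,\E e^{-v^\infty_0})^p},\qquad \kappa=\kappa_2,
\end{equation}
and
\begin{equation}\label{Sigma}
\Sigma^2=4\varrho\,\E\cR^{-1}=4\varrho\;\E e^{v_0^\infty}\,\E e^{-v_0^\infty}.
\end{equation}
Let $\Psi$ be an $N\times\nu$ matrix whose columns form an orthonormal frame of $\ker D$. Frames of kernels are always chosen uniformly at random. For every fixed $\nu\ge1$ we claim that, in every $L^k$,
\begin{align}
V^{-1}\sum_xF\big(VR_x(\psi)\big)&\longrightarrow\E F(\cR),\label{Rlim}\\
\sup_{|c|=1}\Big|\,\|\sqrt V\Psi c\|_{2p}^{2p}-\kappa_p\Big|&\longrightarrow0 .\label{iso}
\end{align}
Here $F(t)$ is any real power of $t$ or any function $e^{-\tau t}$ with $\tau\ge0$, and $p$ is a positive integer. In particular $\kappa_1=1$.

For $\nu=1$ both limits follow from \eqref{rep} and Lemmas~\ref{LLN} and~\ref{law}. For $\nu\ge2$, the $L^2$ bound on the density gives \eqref{Rlim}, and it gives \eqref{iso} for a uniformly random $c$. The expression in \eqref{iso} is a polynomial of fixed degree in $c$ and $\bar c$. Its supremum on the sphere is therefore bounded by a constant times its mean modulus, which proves \eqref{iso}.

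It is essential below that these limits do not depend on $\nu$.

\subsection{The Inverse and the Low Modes}

Let $B=D^\dagger(DD^\dagger)^{-1}$. We write $B_r$ for its columns and $D_r$ for the rows of $D$. Deleting the first $n$ rows of $D$ gives a matrix $D'$ of the same model with charge $\nu+n$. Let $B'$ be its pseudoinverse, padded with $n$ zero columns. Then
\begin{equation}\label{delete}
B=B'+\sum_{k\le n}B_k\,(e_k^T-D_kB').
\end{equation}
Indeed, the right side is a right inverse of $D$ whose range is orthogonal to $\ker D$.

\begin{lemma}\label{inv}
For integers $\nu\ge p\ge1$,
\begin{equation}\label{Bmom}
\lim_{L\to\infty}\E\|B\|_{2p}^{2p}=\varrho\,\kappa_p\,\E\cR^{-p}\,\frac{(\nu-p)!}{\nu!}.
\end{equation}
For every $\nu\ge0$, the norm $\|B\|_6$ is tight.
\end{lemma}

\begin{proof}
Let $\Psi$ be a frame of the common kernel of the rows $2,\dots,M$, and put $Y=D_1\Psi$. Then $B_1=\Psi Y^\dagger/|Y|^2$. So, for a unit vector $c$,
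\begin{equation}\label{column}
\|B_1\|_{2p}^{2p}=\|\sqrt V\Psi c\|_{2p}^{2p}\,(V|Y|^2)^{-p}.
\end{equation}
Given $\Psi$ and the positions, $Y$ is a Gaussian vector whose covariance form is $c'\mapsto R_{x_1}(\Psi c')$. Hence $|Y|^2$ has the law of $\Gamma R_{x_1}(\psi)$. Here $\psi$ is a uniform unit vector in the range of $\Psi$, and $\Gamma$ is an independent Gamma variable of shape $\nu+1$. We have $\E\Gamma^{-p}=(\nu-p)!/\nu!$, and $x_1$ is uniform and independent of $\Psi$. The rows are exchangeable, so \eqref{Rlim} and \eqref{iso} give \eqref{Bmom}.

For tightness use \eqref{delete} with $n=3$. The norm $\|B'\|_6$ is tight by \eqref{Bmom}, and each $\|B_k\|_6$ is tight by \eqref{column}. A nonzero column of $B'$ has the form $\Psi Y^\dagger/|Y|^2$ with $\Psi$ of rank $\nu+4$. The row $D_k$ is independent of it given the $z_i$. Therefore
\[
\E|D_kB'_r|^6\le6\,\E\Big[|Y|^{-6}\Big(\sum_jR_{x_k}(\Psi e_j)\Big)^3\Big]\le C,
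\]
by the same Gamma factorisation and \eqref{Rlim}. So $\|D_kB'\|_6$ is tight. The norm of an outer product is the product of the norms, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
We show more, namely that for $p=2,3$
\begin{equation}\label{low}
\sup\Big\{\big|\,\|\sqrt Vu\|_{2p}^{2p}-\kappa_p\big|:\ |u|=1,\ |Du|\le C_*/V\Big\}\longrightarrow0
\end{equation}
in probability. An empty supremum is zero.

Delete rows until the charge is a large number $m$. The projection of $u$ onto $\ker D'$ is $u_0=u-B'Du$. The Cauchy--Schwarz inequality in each row of $B'$, followed by H\"older's inequality, gives
\[
\|\sqrt V(u-u_0)\|_6\le CC_*\|B'\|_6 .
\]
This also bounds the norms with exponents $2$ and $4$. By \eqref{Bmom}, $\lim_L\E\|B'\|_6^6\le Cm^{-3}$. Apply \eqref{iso} to $u_0$, let $L\to\infty$, and then let $m\to\infty$. This proves \eqref{low}.

The argument applies equally to negative charge. Given $N$, the matrix $D^\dagger$ is the model with $M$ instantons and charge $-\nu$. The laws of $M$ and $N$ differ by $o(1)$ in total variation. So \eqref{low} holds for $D^\dagger$ too.
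\end{proof}

\section{Limit Theorems for the Microscopic Spectrum}\label{Sec:limits}

We first find the low levels of $A$, and then the matrix elements of $S$ between the low modes. After that we show that the remaining modes decouple, to all orders in $\alpha\sqrt V$.

\subsection{Bessel Limit for the Unperturbed Levels}

Let $\lambda_1\le\lambda_2\le\dots$ be the nonzero singular values of $D$, and put $\xi_k=\Sigma V\lambda_k$. Let $\xi_k^{(n)}$ be those of the matrix $2\sqrt nX$ in \eqref{Wilson}. Both sequences are continued by $+\infty$. We use the classical hard edge limit~\cite{Forrester,VZ}: for fixed $\nu$ and $k$, the vector $(\xi_1^{(n)},\dots,\xi_k^{(n)})$ converges in law as $n\to\infty$. The limit consists of the first $k$ points of the Bessel process of index $\nu$, which are positive and finite.

\begin{lemma}\label{Bessel}
As random elements of $\ell^2$, the sequences $(1/\xi_k)_k$ for $L\to\infty$ and $(1/\xi^{(n)}_k)_k$ for $n\to\infty$ converge in law to the same limit.
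\end{lemma}

\begin{proof}
If $m\ge1$ rows are deleted, $B-B'$ has rank at most $m$ by \eqref{delete}. Hence $\sum_{k>m}\lambda_k^{-2}\le V^2\|B'\|_2^2$. The same argument applies to $X$, for which $|Y|^2$ in the proof of Lemma~\ref{inv} is exactly a Gamma variable. With \eqref{Bmom} we obtain
\begin{equation}\label{tail}
\limsup_L\E\sum_{k>m}\xi_k^{-2}\le\frac1{4m},\qquad
\sup_n\E\sum_{k>m}(\xi_k^{(n)})^{-2}\le\frac1{4m}.
\end{equation}
It remains to compare finitely many coordinates.

The nonzero eigenvalues of $BB^\dagger=\sum_rB_rB_r^\dagger$ are the $\lambda_k^{-2}$. Given the unordered set of rows, the first $n$ rows are a uniform sample. So the conditional mean square of the Hilbert--Schmidt norm of
\begin{equation}\label{sample}
V^{-2}\Big(BB^\dagger-\frac Mn\sum_{k\le n}B_kB_k^\dagger\Big)
\end{equation}
is at most $Mn^{-1}V^{-4}\sum_r|B_r|^4\le C\|B\|_4^4/n$. The numerator is tight by Lemma~\ref{inv}.

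Let $\Psi$ be a frame of $\ker D'$, and let $Y$ be the $n\times(n+\nu)$ matrix with rows $D_k\Psi$, $k\le n$. Then $(B_1,\dots,B_n)=\Psi Y^+$, where $+$ denotes the pseudoinverse. For fixed vectors $c_k$, \eqref{Rlim} gives
\[
\E\exp\Big(2i\operatorname{Re}\sum_k\sqrt VD_k\Psi c_k\Big)
=\E\prod_kV^{-1}\sum_xe^{-VR_x(\Psi c_k)}\longrightarrow\prod_k\E e^{-|c_k|^2\cR}.
\]
Thus $\sqrt VY$ converges in law to $\diag(\cR_k^{1/2})X$, with independent copies $\cR_k$ of $\cR$ that are independent of $X$. The nonzero eigenvalues of the sampled term in \eqref{sample} therefore converge to those of
\[
\frac\varrho n\sum_{k\le n}\cR_k^{-1}X_k^+(X_k^+)^\dagger ,
\]
where $X_k^+$ is the $k$th column of $X^+$.

If each $\cR_k^{-1}$ is replaced by its mean, these eigenvalues become $\Sigma^2(\xi_k^{(n)})^{-2}$. Given $X$, the mean square Hilbert--Schmidt error of the replacement is $Cn^{-2}\sum_k|X_k^+|^4$. Averaging over the Haar distributed left singular vectors of $X$ bounds this by
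\[
Cn^{-1}\Big(\sum_k(\xi_k^{(n)})^{-2}\Big)^2 .
\]
The sum is tight, by \eqref{tail} and the hard edge limit. Both errors thus vanish in probability if first $L\to\infty$ and then $n\to\infty$. Weyl's inequality for eigenvalues completes the proof.
\end{proof}

\subsection{Gaussian Limit for the Perturbation}

Fix $n\ge0$. Let the columns of $U_+$ be the zero modes and the right singular vectors of $D$ for $\lambda_1,\dots,\lambda_n$. Let the columns of $U_-$ be the corresponding left singular vectors, and put $U=U_+\oplus U_-$. Since $V\lambda_n$ is tight, \eqref{low} applies to all unit vectors in the ranges of $U_\pm$. In particular, with probability tending to one,
\begin{equation}\label{U6}
\|\sqrt VUc\|_6\le C_1|c|\quad\text{for all }c,
\end{equation}
where $C_1$ does not depend on $n$.

\begin{lemma}\label{CLT}
The conditional law of $\sqrt{2V/\kappa}\,U^\dagger SU$ given $D$ and $U$ converges weakly, in probability, to the law of $(H_++h_+)\oplus(H_-+h_-)$.
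\end{lemma}

\begin{proof}
The two blocks are conditionally independent. Consider one of them, and let $U_i$ be the rows of its frame. For Hermitian $Q$, the variance of $\sqrt V\sum_is_iU_iQU_i^\dagger$ is $\Tr\mathcal T(Q\otimes Q)$, where
\[
\mathcal T=V\sum_i(U_i^\dagger U_i)\otimes(U_i^\dagger U_i).
\]
The operator $\mathcal T$ is supported on the symmetric tensors. By polarisation it is determined by the numbers $\langle c\otimes c,\mathcal T\,c\otimes c\rangle=V\sum_i|U_ic|^4$. These tend to $\kappa|c|^4$ by \eqref{low}. So $\mathcal T$ tends to $\kappa$ times the symmetriser, and the variance tends to
\[
\frac\kappa2\big(\Tr Q^2+(\Tr Q)^2\big).
\]
This is the variance of $\sqrt{\kappa/2}\,\Tr Q(H+h)$. Lyapunov's condition holds because $V^{3/2}\sum_i|U_i|^6=O(V^{-1/2})$ by \eqref{U6}.
\end{proof}

\subsection{Decoupling of the Bulk}

Realise $b_i$ in \eqref{C3} as a Brownian motion at time one, and let $s_i(t)$ be the conditional expectation of $s_i$ at time $t$. Since $\phi$ is Lipschitz, these independent continuous martingales start at zero and satisfy $d\langle s_i\rangle\le C\,dt$. In this subsection $S_t$ denotes $\diag(s_i(t))$ or a bounded multiple of it.

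Let $U$ be any isometry and $Q$ any Hermitian matrix, both independent of the Brownian motions, and let $\operatorname{Im}\zeta>0$. By It\^o's formula,
\begin{equation}\label{Gt}
G_t=VU\big(Q+\sqrt V\,U^\dagger S_tU-\zeta\big)^{-1}U^\dagger
\end{equation}
solves
\begin{equation}\label{SDE}
dG_{ij}=-V^{-1/2}\sum_kG_{ik}G_{kj}\,dS_{kk}+V^{-1}\sum_kG_{ik}G_{kk}G_{kj}\,d\langle S_{kk}\rangle .
\end{equation}
This equation involves neither $U$ nor $Q$. The full resolvent and its finite rank approximations therefore differ only in their initial values. We compare them in the norm
\[
\|G\|_*=\|G\|_4+\|\diag G\|_2,
\]
which satisfies $|V^{-1}\Tr G|\le C\|G\|_*$. All suprema over time refer to $0\le t\le1$.

\begin{lemma}\label{flow}
Let $G$ and $\widetilde G$ be of the form \eqref{Gt}, with the same $S_t$.

(i) If $\|G_0-\widetilde G_0\|_*\to0$ in probability, then for all $C_*,\epsilon>0$
\[
\mathbb P\Big(\sup_t\|\widetilde G_t\|_*\le C_*,\ \ \|G_1-\widetilde G_1\|_*>\epsilon\Big)\longrightarrow0 .
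\]

(ii) Let $\delta$ be sufficiently small. Given an initial value with $\|G_0\|_4\le\delta$ and $\|\diag G_0\|_2\le\delta^{-1/2}$, we have $\sup_t\|G_t\|_*\le3\delta^{-1/2}$ with probability at least $1-C\delta^4$.
\end{lemma}

\begin{proof}
For matrices $F,F'$ let $f_i$ be the norm $\|\cdot\|_4$ of the $i$th row of $F$, and $f'_j$ that of the $j$th column of $F'$. By H\"older's inequality,
\[
V^{-1}\sum_k|F_{ik}F''_{kk}F'_{kj}|\le f_i\,\|\diag F''\|_2\,f'_j .
\]
So the trilinear form in the drift of \eqref{SDE} has $\|\cdot\|_*$-norm at most
\begin{equation}\label{drift}
C\,\|F\|_4\,\|\diag F''\|_2\,\|F'\|_4 .
\end{equation}
For adapted $F,F'$ we also have
\begin{equation}\label{noise}
\E\sup_{t\le T}\Big\|V^{-1/2}\int_0^tF\,dS\,F'\Big\|_*^4\le C\,\E\int_0^T\|F\|_4^4\,\|F'\|_4^4\,dt,\qquad T\le1.
\end{equation}
To see this for $\|\cdot\|_4$, apply the Burkholder--Davis--Gundy inequality to each entry. The quadratic variation of the entry $(i,j)$ grows at rate at most $Cf_i^2f_j'^2$. For the diagonal, apply the same inequality in the Hilbert norm $\|\cdot\|_2$. There the rate is at most $CV^{-2}\sum_{i,k}|F_{ik}F'_{ki}|^2\le C\|F\|_4^2\|F'\|_4^2$.

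(i) Condition on the initial values. Stop when $\|G\|_*$ or $\|\widetilde G\|_*$ reaches $C_*+1$. By multilinearity, \eqref{drift}, \eqref{noise} and Gronwall's inequality, the stopped processes satisfy
\[
\E\sup_t\|G_t-\widetilde G_t\|_*^4\le C'\|G_0-\widetilde G_0\|_*^4 ,
\]
where $C'$ depends on $C_*$ but not on $L$. If $\widetilde G$ stays below $C_*$ and the stopped difference stays below one, no stopping occurs. This proves (i).

(ii) Stop when $\|G_t-G_0\|_*=\delta$. Until then the drift has norm at most $C\delta^{3/2}\le\delta/2$. The supremum of the martingale part has fourth moment at most $C\delta^8$. So stopping has probability at most $C\delta^4$.
\end{proof}

To control the initial values, let $\Pi$ project onto $\ker A$. For imaginary $z\ne0$,
\begin{equation}\label{split}
(A-z)^{-1}=-\frac\Pi z+G',\qquad G'=A^++zA^+(1-zA^+)^{-1}A^+ .
\end{equation}
The matrix $A^+$ has off-diagonal blocks $B$ and $B^\dagger$, and its diagonal vanishes. The entries of the last term are bounded by $|z|\ell_i\ell_j$, where $\ell_i=|A^+e_i|$. H\"older's inequality gives $\|\ell\|_6\le C\sqrt V\|B\|_6$. Hence
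\begin{equation}\label{Gprime}
\|G'\|_6+\|\diag G'\|_3\le C\big(\|B\|_6+V|z|\,\|B\|_6^2\big).
\end{equation}
By Lemma~\ref{inv} this is tight whenever $|z|\le C/V$.

We will use two standard facts. Holomorphic maps of the upper half plane into its closure that obey a common bound at one point form a compact family, for locally uniform convergence. Locally uniform convergence of Stieltjes transforms implies vague convergence of the underlying measures.

\subsection{Weak Coupling}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Take $\zeta=i\eta$ with $\eta>0$. Let $G$ be \eqref{Gt} with $U$ the identity and $Q=\sqrt VA/\alpha$. Let $\widetilde G$ be \eqref{Gt} with $Q=0$ and with $U$ a frame of $\ker A$. By \eqref{split} with $z=\alpha\zeta/\sqrt V$,
\[
G_0-\widetilde G_0=\alpha\sqrt V\,G' .
\]
By \eqref{Gprime} this tends to zero in $\|\cdot\|_*$, in probability. The $\nu\times\nu$ resolvent inside $\widetilde G_t$ has norm at most $1/\eta$. On the event \eqref{U6} we therefore have $\sup_t\|\widetilde G_t\|_*\le C/\eta$. Lemma~\ref{flow}(i) now gives
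\[
\Tr\big(\sqrt VK/\alpha-i\eta\big)^{-1}-\Tr\big(\sqrt V\,U^\dagger SU-i\eta\big)^{-1}\longrightarrow0
\]
in probability, for every $\eta>0$. By compactness and the identity theorem, the two Stieltjes transforms have the same limit in law. Lemma~\ref{CLT} with $n=0$ identifies this limit.
\end{proof}

\subsection{The Full Crossover}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Take any sequence $n_j\to\infty$ and any infinite set of sizes $L$. We will choose sizes $L_j\to\infty$ in this set such that the Stieltjes transforms of $\Sigma VK$ and of $W_{n_j}(a)$ are tight and have the same limits along subsequences. This suffices. It shows that both families of laws are relatively compact, and that every limit point of one equals every limit point of the other.

\emph{The comparison process.} By Lemma~\ref{Bessel}, for any $L_j\to\infty$ we can couple $\xi^{(n_j)}$ with $D$, independently of the Brownian motions, so that
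\begin{equation}\label{couple}
\sum_k\big|1/\xi_k-1/\xi_k^{(n_j)}\big|^2\longrightarrow0\quad\text{in probability.}
\end{equation}
Let $U=U_+\oplus U_-$ be the frame of low modes with $n=n_j$. Let $Q_j$ be the matrix $U^\dagger(\Sigma VA)U$ with each $\xi_k$ replaced by $\xi_k^{(n_j)}$.

Drive \eqref{SDE} by $S_t=\Sigma\alpha\sqrt V\diag(s_i(t))$. Let $G$ be \eqref{Gt} for the identity and $\Sigma VA$. Let $\widetilde G$ be \eqref{Gt} for $U$ and $Q_j$. Put
\[
m_j(\zeta)=V^{-1}\Tr G_1=\Tr(\Sigma VK-\zeta)^{-1},\qquad \widetilde m_j(\zeta)=V^{-1}\Tr\widetilde G_1 .
\]
For fixed $n_j$ and $L\to\infty$, the law of $\widetilde m_j$ tends to that of $\Tr(W_{n_j}(a)-\zeta)^{-1}$. This follows from Lemma~\ref{CLT} and the unitary invariance of $H_\pm$. The convergence is uniform over the couplings, because Lemma~\ref{CLT} is conditional on $D$. Choose $L_j$ so large that the two laws are within $1/j$ in a metric for weak convergence, and that \eqref{U6} fails with probability at most $1/j$.

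\emph{The initial values.} Fix $\zeta=i\eta$ with $\eta\ge1$. Put $g=(Q_j-i\eta)^{-1}$ and $\theta=\Tr gg^\dagger$. By \eqref{tail} with $m=\lceil\eta\rceil$,
\begin{equation}\label{theta}
\E\theta\le\frac{\nu+2m}{\eta^2}+\frac1{2m}\le\frac C\eta .
\end{equation}
Assume \eqref{U6} and apply it to each column of $\widetilde G_0=VUgU^\dagger$. Then use Minkowski's inequality and \eqref{U6} once more. This gives
\[
\|\widetilde G_0\|_6^2\le C_1^2\sum_k\|\sqrt VUg^\dagger e_k\|_6^2\le C_1^4\theta .
\]
Since $U$ is block diagonal, only the diagonal blocks of $g$ contribute to $\diag\widetilde G_0$. They form the diagonal matrix $i\eta(Q_j^2+\eta^2)^{-1}$, whose trace norm is $\eta\theta$. Thus
\begin{equation}\label{init}
\|\widetilde G_0\|_6\le C\sqrt\theta,\qquad\|\diag\widetilde G_0\|_3\le C\eta\theta .
\end{equation}

The matrices $G_0$ and $\widetilde G_0$ have common eigenvectors, and they agree on $\ker A$. Therefore
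\begin{align*}
\|G_0-\widetilde G_0\|_2^2&\le2\sum_k\big|1/\xi_k-1/\xi_k^{(n_j)}\big|^2,\\
\|\diag(G_0-\widetilde G_0)\|_1&\le2\eta\sum_k\big|\xi_k^{-2}-(\xi_k^{(n_j)})^{-2}\big| .
\end{align*}
Both tend to zero in probability, by \eqref{couple} and Lemma~\ref{Bessel}. The corresponding norms with exponents $6$ and $3$ are tight, by \eqref{U6}, \eqref{split}, \eqref{Gprime} and \eqref{init}. Interpolation gives $\|G_0-\widetilde G_0\|_*\to0$ in probability.

\emph{The final values.} Take $\eta$ large and $\delta=\eta^{-1/4}$. By \eqref{init}, the hypothesis of Lemma~\ref{flow}(ii) holds for $\widetilde G_0$ when $\theta\le c\eta^{-7/8}$. By \eqref{theta} this fails with probability at most $C\eta^{-1/8}$. Both parts of Lemma~\ref{flow} now show that, for every $\epsilon>0$,
\begin{equation}\label{final}
\limsup_j\mathbb P\Big(|\widetilde m_j(i\eta)|>C\eta^{1/8}\ \text{ or }\ |m_j(i\eta)-\widetilde m_j(i\eta)|>\epsilon\Big)\le C\eta^{-1/8}.
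\end{equation}
Since $\eta$ is arbitrarily large, the pairs $(m_j,\widetilde m_j)$ are tight as holomorphic functions.

Let $(m,\widetilde m)$ be a limit in law. By \eqref{final}, $m(i\eta)\ne\widetilde m(i\eta)$ has probability at most $C\eta^{-1/8}$. Two different holomorphic functions agree at no more than countably many points. Averaging over $\eta\in[\eta_0,2\eta_0]$ therefore gives $\mathbb P(m\not\equiv\widetilde m)\le C\eta_0^{-1/8}$. Letting $\eta_0\to\infty$ shows that $m=\widetilde m$ almost surely.
\end{proof}

\section{Scaling and Application}\label{Sec:app}

\subsection{Identification of Topological Modes}

Reference~\cite{KMS} proposed to recognise former zero modes by comparing their width with the position of the first excited level. In our model both scales are now determined. For $\alpha\sqrt V\to0$, parts (b) and (c) of Theorem~\ref{main} show that they are
\[
\sigma_0=\alpha\sqrt{\frac\kappa{2V}},\qquad\mu_1=\frac1{\Sigma V},
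\]
in the sense of convergence in law. Their ratio $\sigma_0/\mu_1=\alpha\Sigma\sqrt{\kappa V/2}$ has the proposed growth with $\sqrt V$. It is also the coupling $a$ of \eqref{Wilson}. When it reaches order one, the broadened modes and the excited levels share one scale, and part (c) describes them together.

Two features differ from the Haar model. The first is the width. Haar vectors in the space of the $N$ instantons would give $\kappa=2/\varrho$, and this is a lower bound. Indeed, averaging over unit vectors $c\in\mathbb C^\nu$ gives
\[
\E_c\sum_i|\Psi_ic|^4=\frac{2}{\nu(\nu+1)}\sum_i|\Psi_i|^4\ge\frac{2\nu}{(\nu+1)N},
\]
and $\kappa$ does not depend on $\nu$. The second feature is the common shift $h$, which is absent for the traceless perturbation of~\cite{KMS}. In the limiting law the centre of the $\nu$ levels has variance $(1+1/\nu)\sigma_0^2$ instead of $\sigma_0^2/\nu$. The differences of the levels are exactly those of the GUE.

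\subsection{Low Energy Constants}

At $\alpha=0$, Theorem~\ref{main}(c) gives the microscopic spectrum of the chiral GUE, with $\Sigma$ in the role of the chiral condensate. Equation \eqref{Bmom} with $p=1$ is the quenched Leutwyler--Smilga sum rule~\cite{LS},
\[
V^{-2}\,\E\sum_k\lambda_k^{-2}\longrightarrow\frac{\Sigma^2}{4\nu},\qquad\nu\ge1.
\]
By \eqref{Sigma} and the Cauchy--Schwarz inequality, $\Sigma$ is at least the value $2\sqrt\varrho$ of a constant variance profile. We have identified $\Sigma$ through the microscopic spectrum only. We do not prove that it equals the Banks--Casher limit of the macroscopic density.

For $a>0$, the matrix \eqref{Wilson} without $h_\pm$ is the Hermitian Wilson Dirac matrix of~\cite{DSV} at zero quark mass. Its GUE blocks correspond to the low energy constant $W_8$. The combinations $h_+\mp h_-$ act as a Gaussian mass and a Gaussian axial mass, which is how $W_6$ and $W_7$ are represented in~\cite{ADSV}. In the present model all three terms arise, and all are fixed by $\Sigma$ and the inverse participation ratio $\kappa$.

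\section{Conclusion}\label{Sec:concl}

We have derived the Gaussian broadening of topological zero modes, and its continuation to Wilson RMT, in a four-dimensional quenched instanton liquid with Gaussian overlaps and on-site perturbations. The isotropy of the low modes, which the Haar average supplies by assumption, is here a consequence of the model. The argument works at every density because the scaling equation is elliptic in every configuration. Four dimensions are covered because of the $r^{-3}$ tail of the overlaps.

The proof relies on the independence of the positions and on complex Gaussian overlaps. It does not cover dynamical quarks, interacting instantons, colour orientations drawn from a gauge group of fixed size, or the other symmetry classes of~\cite{KMS}. It gives no rate of convergence, and \eqref{heur} suggests that for \eqref{inst} the finite size corrections decay only like $1/\log L$. For short-range overlaps in $d\le4$, condition \eqref{C2} fails. There \eqref{heur} suggests that the $V^{-1/2}$ law for the width fails too, but we have not proved this.

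\end{document}
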